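# Localizability of κ-Layer Dynamic Networks via Cycle Gains: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Xie and Li state that a planar dynamic network with a κ-layer graph is localizable if each follower has at least two neighbors and no two agents are collocated. This statement is false, and the present paper gives a short proof of a corrected version. Firstly, a counterexample with six agents is constructed. Secondly, the stated conclusion is proved under one additional condition: no cycle has gain 1, the gain being an explicit product of ratios of relative positions. This condition is also necessary when each follower has exactly two neighbors. Thirdly, in that two-neighbor case, a κ-layer graph is shown to be localizable at all non-collocated configurations if and only if the outside neighbor changes exactly twice around each cycle. Fourthly, on these graphs the original localization protocol is shown to converge exponentially, provided the inter-agent distances stay bounded above and away from zero.

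## 1 Introduction

A team of mobile agents often has to work out its positions from a few leaders and from measurements between neighbors. Before designing an estimator, one needs to know whether these data determine the positions. This question of localizability has been studied for distance measurements [2], bearing measurements [3], and relative positions in local coordinate frames [4]. In the last setting, Lin, Fu and Diao [4] use a complex Laplacian to characterize the localizability of generic static networks by two-reachability.

A moving network may pass through non-generic configurations, so a condition that excludes only collisions is desirable. The main localizability theorem of Fang, Xie and Li [1] offers one. Its terms are defined in Sections 2 and 4.

> **Statement A** ([1, Theorem 4.2]). If each follower has at least two neighbors and no two agents are collocated, then every dynamic network with a κ-layer graph is localizable.

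**Statement A is false, so it cannot be proved at its stated strength.** The argument in [1] eliminates the agents of a cycle one at a time and then divides by a coefficient that can vanish. I know of no other proof and of no earlier correction.

The proof below keeps the induction over layers from [1], but applies it to the difference of two solutions. This difference vanishes at the agents already localized. Each constraint on a cycle then has just two terms, and the elimination is replaced by one product. The contributions are as follows.

1. Statement A is refuted by a network of two leaders and four followers (Example 1).
2. Its conclusion is proved under its own hypotheses together with a condition on cycle gains. With exactly two neighbors per follower, the case for which [1] defines its weights, this covers every instance in which the conclusion is true (Theorem 4.1).
3. In the two-neighbor case, the κ-layer graphs for which Statement A holds without any gain condition are characterized (Theorem 4.2).
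4. The protocol of [1] is shown to converge on these graphs under upper and lower distance bounds (Theorem 5.1).

Several ingredients are known in other contexts. Multiplying coefficients around a cycle is the loop-gain idea of signal flow graphs [5]. Linear systems of the form used here occur in the study of hypertree divisors by Castravet and Tevelev [6, §8]. The counterexample is a complete quadrilateral, their smallest irreducible hypertree (see [7, §3]). The product equation obtained by setting (6) equal to 1 appears in Opie's study of Chen–Coskun divisors [7, §4]. None of these results, and no result of [1], is assumed in the proofs.

Section 2 fixes the model and Section 3 rewrites the constraint. Section 4 treats localizability, Section 5 treats the protocol, and Section 6 concludes.

## 2 Notations and Problem Statement

### 2.1 Notations

The agent set $\mathcal V=\{1,\dots,n\}$ of a directed graph $\mathcal G$ is divided into leaders $\mathcal V_l$ and followers $\mathcal V_f$. Agent $i$ has position $p_i(t)\in\mathbb C$, and $\iota$ is the imaginary unit. The time $t$ is omitted when it is fixed.

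Follower $i$ has a neighbor set $\mathcal N_i\subseteq\mathcal V\setminus\{i\}$. Leaders form no constraints and have no neighbors. Write $i\to j$ if $j\in\mathcal N_i$, so that information travels against the arrows.

A cycle is a sequence $i_1\to\cdots\to i_r\to i_1$ of $r\ge2$ distinct agents. The successor and predecessor of $i$ on a given cycle are $i^+$ and $i^-$. Agent $i$ is *two-reachable* from $\{k,g\}$ if there are paths $i\to\cdots\to k$ and $i\to\cdots\to g$ that share only $i$.

### 2.2 Problem Statement

The two assumptions are those of [1].

**Assumption 1.** $|\mathcal N_i|\ge2$ for all $i\in\mathcal V_f$.

**Assumption 2.** $p_i\ne p_j$ whenever $i\ne j$.

A follower $i$ and two distinct neighbors $j,b$ impose on an unknown configuration $z\in\mathbb C^n$ the *complex constraint*

$$
w_{ij}(z_i-z_j)+w_{ib}(z_i-z_b)=0,\qquad w_{ij}=\frac1{p_j-p_i},\quad w_{ib}=-\frac1{p_b-p_i}. \tag{1}
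$$

These are the weights of [1, (7)]. Computing them in the local frame of $i$ multiplies both by the same number of modulus one, which does not change the solutions. The true configuration $p$ and the all-ones vector $\mathbf 1$ always satisfy (1).

**Definition 1.** The network $(\mathcal G,p)$ is *localizable* if $p$ is the only solution of the constraints that agrees with $p$ on the leaders. By linearity, this means that every solution vanishing on the leaders is zero. A dynamic network is localizable if this holds at every time.

Taking one constraint from each follower gives a system

$$
W_{fl}z_l+W_{ff}z_f=0,
$$

where $z_l,z_f$ are the leader and follower parts of $z$ and $W_{ff}$ is square. If each follower has exactly two neighbors, there are no other constraints, and localizability means that $W_{ff}$ is invertible.

The problem is to decide when a network with a κ-layer graph is localizable.

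## 3 Complex Constraint

Multiplying (1) by $-(p_j-p_i)(p_b-p_i)$ and collecting terms gives

$$
(p_j-p_b)(z_i-z_b)-(p_i-p_b)(z_j-z_b)=0 .
$$

Under Assumption 2, constraint (1) is therefore equivalent to

$$
z_i-z_b=\frac{p_i-p_b}{p_j-p_b}\,(z_j-z_b). \tag{2}
$$

In particular, if $z_b=0$, then $z_i$ is a known nonzero multiple of $z_j$.

## 4 Localizability of Dynamic Network

### 4.1 κ-Layer Graph and a Counterexample

**Definition 2** ([1, Definition 3]). $\mathcal G$ is a *κ-layer graph* if the following hold.

1. $\mathcal V$ is partitioned into layers $\mathcal V_1,\dots,\mathcal V_\kappa$, with $\kappa>1$. The layer of agent $i$ is denoted by $h_i$.
2. $\mathcal V_1=\mathcal V_l$.
3. For each follower $i$ and each cycle $\mathcal C$ through $i$, there are two agents $k,g\notin\mathcal C$ with $h_k,h_g<h_i$ such that every agent of $\mathcal C$ has $k$ or $g$ as a neighbor and is two-reachable from $\{k,g\}$.
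4. If follower $i$ lies on no cycle, then each $j\in\mathcal N_i$ either has $h_j<h_i$, or lies on a cycle and has $h_j\le h_i$.

**Example 1 (Counterexample to Statement A).** Let $\mathcal V_1=\{1,2\}$, $\mathcal V_2=\{3,4,5,6\}$ and

$$
\mathcal N_3=\{4,1\},\quad \mathcal N_4=\{5,2\},\quad \mathcal N_5=\{6,1\},\quad \mathcal N_6=\{3,2\}.
$$

The only cycle is $3\to4\to5\to6\to3$. Each follower reaches one leader directly and the other through its successor, so this is a 2-layer graph. Let

$$
p(t)=(0,\ 6,\ 3\iota,\ 6\iota,\ 3+3\iota,\ 2+2\iota)+t\mathbf 1 .
$$

Assumptions 1–2 hold. By (2), the constraints at every time are

$$
2z_3=z_4+z_1,\qquad z_4=2z_5-z_2,\qquad 2z_5=3z_6-z_1,\qquad 3z_6=2z_3+z_2. \tag{3}
$$

The nonzero vector $z=(0,0,3,6,3,2)$ solves (3) and vanishes on the leaders. Hence the network is not localizable at any time.

**Remark 1.** The ambiguity is already present in the measurements. The mirror image of $p(t)$ in the real axis has the same leader positions and the same velocities. Each follower is collinear with its two neighbors, so the reflection acts on its two relative positions as a rotation. That rotation is absorbed by the unknown orientation of its local frame.

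### 4.2 Algebraic Condition for Localizability

For each follower that lies on a cycle, fix one cycle $\mathcal C$ through it, together with agents $k,g$ supplied by condition 3 for that follower. For each $j\in\mathcal C$, fix an *anchor* $b(j)\in\mathcal N_j\cap\{k,g\}$. Call the cycles with these data the *marked cycles*. The results below hold for any such choice.

The *gain* of a marked cycle is

$$
\gamma_{\mathcal C}=\prod_{j\in\mathcal C}\rho_j,\qquad \rho_j=\frac{p_j-p_{b(j)}}{p_{j^+}-p_{b(j)}}. \tag{4}
$$

If $z_k=z_g=0$, then by (2) the constraints formed with successors and anchors read

$$
z_j=\rho_j\,z_{j^+},\qquad j\in\mathcal C. \tag{5}
$$

**Theorem 4.1 (Algebraic Condition).** Let $\mathcal G$ be a κ-layer graph, and let Assumptions 1–2 hold.

1. If $\gamma_{\mathcal C}\ne1$ for every marked cycle, then $(\mathcal G,p)$ is localizable. One constraint per follower, selected independently of $p$, already makes $W_{ff}$ invertible.
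2. If each follower has exactly two neighbors, this condition is also necessary for localizability.

**Proof.** (1) Let $z$ be a solution that vanishes on the leaders. Starting from $S=\mathcal V_l$, we enlarge a set $S$ on which $z=0$. Suppose that $S\neq\mathcal V$.

**Case (i).** Some follower $i\notin S$ has two neighbors in $S$. Then $z_i=0$ by (2), and we add $i$ to $S$.

**Case (ii).** There is no such follower. Let $\mathcal V_h$ be the lowest layer not contained in $S$. Some agent of $\mathcal V_h\setminus S$ lies on a cycle, since otherwise condition 4 would put all neighbors of these agents in $S$, giving Case (i). Let $\mathcal C$ be its marked cycle. The agents $k,g$ lie below layer $h$, so they are in $S$. Also $\mathcal C\cap S=\emptyset$, since otherwise some $j\in\mathcal C\setminus S$ would have both $j^+$ and $b(j)$ in $S$.

Following (5) once around $\mathcal C$ gives $z_j=\gamma_{\mathcal C}z_j$ for each $j\in\mathcal C$. Thus $z=0$ on $\mathcal C$, and we add $\mathcal C$ to $S$.

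The process ends with $S=\mathcal V$, so $z=0$. It uses one constraint from each follower, and its choices do not involve $p$.

(2) Suppose that $\gamma_{\mathcal C}=1$, and let $r=|\mathcal C|$. Then (5) has a nonzero solution $\zeta$, which we extend by $\zeta_k=\zeta_g=0$. The $r$ constraints of $\mathcal C$ involve only the $r+2$ coordinates in $\mathcal C\cup\{k,g\}$. On these coordinates they have the three solutions $\mathbf 1,p,\zeta$, which are independent because $p_k\ne p_g$. Their rank is therefore at most $r-1$, so $W_{ff}$ has dependent rows. ∎

**Remark 2.** In Example 1 the gain is $\frac12\cdot2\cdot\frac32\cdot\frac23=1$. The coefficient $\bar w_{ii}$ in [1, (29)] equals $w_{ii}(1-\gamma_{\mathcal C})$, where $w_{ii}\neq0$ is the sum of the two weights of agent $i$. The faulty step in [1] is the assertion that $\bar w_{ii}\ne0$. The added condition is thus exactly what that step needs, whatever the number of neighbors.

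### 4.3 Graph Condition for Localizability

Going once around a marked cycle $\mathcal C$, the anchor changes from $g$ to $k$ as often as from $k$ to $g$. Denote this common number by $s_{\mathcal C}$. Thus $s_{\mathcal C}=1$ means that $\mathcal C$ consists of two nonempty arcs, one anchored at $k$ and the other at $g$.

**Theorem 4.2 (Graph Condition).** Let $\mathcal G$ be a κ-layer graph satisfying Assumption 1.

1. If $s_{\mathcal C}=1$ for every marked cycle, then every dynamic network $(\mathcal G,p(t))$ satisfying Assumption 2 is localizable.
2. If $s_{\mathcal C}\ge1$ for every marked cycle, then $(\mathcal G,p)$ is localizable for Lebesgue-almost every $p$.
3. If each follower has exactly two neighbors, then the hypothesis of part 2 always holds, and the hypothesis of part 1 is necessary for its conclusion.

**Proof.** Fix a marked cycle $\mathcal C$ and write $s=s_{\mathcal C}$. For $j\in\mathcal C$, put $\phi_j=(p_j-p_k)/(p_j-p_g)$. The map $x\mapsto(x-p_k)/(x-p_g)$ is a bijection from $\mathbb C\setminus\{p_k,p_g\}$ onto $\mathbb C\setminus\{0,1\}$, so the $\phi_j$ are distinct under Assumption 2.

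Shifting the index in the denominator of (4) gives

$$
\gamma_{\mathcal C}=\prod_{j\in\mathcal C}\frac{p_j-p_{b(j)}}{p_j-p_{b(j^-)}}
=\frac{\phi_{u_1}\cdots\phi_{u_s}}{\phi_{v_1}\cdots\phi_{v_s}}. \tag{6}
$$

Here $u_1,\dots,u_s$ are the agents $j$ with $(b(j^-),b(j))=(g,k)$, and $v_1,\dots,v_s$ are those with $(b(j^-),b(j))=(k,g)$. All other factors equal 1.

(1) If $s=1$, then $\gamma_{\mathcal C}=\phi_{u_1}/\phi_{v_1}\ne1$. Theorem 4.1(1) applies at every time.

(2) If $s\ge1$ and all positions except $p_{u_1}$ are fixed, then at most one value of $p_{u_1}$ gives $\gamma_{\mathcal C}=1$. By Fubini's theorem, each marked cycle has gain 1 only on a null set. The configurations violating Assumption 2 also form a null set. Theorem 4.1(1) applies outside these finitely many sets.

(3) Now $\mathcal N_j=\{j^+,b(j)\}$ for all $j\in\mathcal C$. If every anchor were $k$, every path from $\mathcal C$ to $g$ would pass through $k$, contrary to two-reachability. The same holds with $k$ and $g$ exchanged, so $s\ge1$.

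Suppose that $s\ge2$. Choose distinct nonzero integers $a_1,\dots,a_s$ with sum zero, and fix any $p_k\ne p_g$. The $2s$ numbers $2^{a_\ell},3^{a_\ell}$ are distinct and differ from 0 and 1. By the bijection above, we can place the agents $u_\ell,v_\ell$ at distinct points with

$$
\phi_{u_\ell}=2^{a_\ell},\qquad \phi_{v_\ell}=3^{a_\ell}.
$$

Place the remaining agents at further distinct points. Then Assumption 2 holds and (6) gives $\gamma_{\mathcal C}=1$. By Theorem 4.1(2), this configuration is not localizable. ∎

**Remark 3.** Suppose that each follower has exactly two neighbors. Since $1\le s_{\mathcal C}\le|\mathcal C|/2$, Statement A is true when all cycles have length at most three. This includes the graph simulated in [1], whose only cycle has length two. It also shows that Example 1 has the fewest agents possible in the two-neighbor case. Part 2 agrees with the generic criterion of [4].

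**Remark 4.** Forbidding collinear triples would not repair Statement A. On the graph of Example 1, any non-collocated configuration with $p_2=-p_1$, $p_5=-p_3$ and $p_6=-p_4$ has $\phi_3\phi_5=\phi_4\phi_6=1$, and hence gain 1. The vertices of a regular hexagon give such a configuration.

## 5 Distributed Localization with Local Relative Positions

Let $p(t)$ be continuously differentiable. As in [1], suppose that the leaders know their positions and the followers know their velocities. With the constraints selected in Theorem 4.1, the protocol [1, (40)] is

$$
\dot{\hat p}_f=\dot p_f-W_{ff}^H\,(W_{ff}\hat p_f+W_{fl}p_l), \tag{7}
$$

where $\hat p_f$ is the estimate and $H$ denotes the conjugate transpose. The factors of modulus one arising from the local frames cancel in (7).

**Theorem 5.1 (Stability Analysis).** Let $\mathcal G$ be a κ-layer graph satisfying Assumption 1, with $s_{\mathcal C}=1$ for every marked cycle. Suppose that there are constants $d,D>0$ with $d\le|p_i(t)-p_j(t)|\le D$ for all $i\ne j$ and $t\ge0$. Then under (7) the error $e=\hat p_f-p_f$ tends to zero exponentially from every initial estimate.

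**Proof.** The matrix $W_{ff}$ depends continuously on the differences $p_i-p_j$. The configurations with $p_1=0$ that satisfy the distance bounds form a compact set. By (6) and Theorem 4.1(1), $W_{ff}$ is invertible throughout this set. Its least singular value is therefore at least some $\sigma>0$ at all times.

Since $p$ satisfies the constraints, $\dot e=-W_{ff}^HW_{ff}e$. Hence

$$
\frac{d}{dt}\|e\|_2^2=-2\|W_{ff}e\|_2^2\le-2\sigma^2\|e\|_2^2,
$$

and so $\|e(t)\|_2\le\exp(-\sigma^2t)\,\|e(0)\|_2$. ∎

**Remark 5.** In [1, Theorem 5.1], convergence is asserted from localizability without any uniform bound. That assertion also fails. Take two leaders at $\pm2(1+t)$ and one follower at $0$ that has both as neighbors. Then $W_{ff}=1/(1+t)$, so the network is localizable at every time. However, $e(t)=e(0)\exp(-t/(1+t))$ does not tend to zero unless $e(0)=0$.

## 6 Conclusion

The κ-layer localizability theorem of [1] is false as stated. It becomes true when the marked cycles have gains different from 1, and its proof then needs only identity (2) and one product per cycle. With exactly two neighbors per follower this condition is necessary as well, and it holds at all non-collocated configurations precisely when each cycle changes anchor exactly twice. When followers have additional neighbors, only sufficiency is claimed.

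## References

[1] X. Fang, L. Xie and X. Li. Distributed localization in dynamic networks via complex Laplacian. arXiv:2312.10989, 2023. Theorem and equation numbers refer to this version.

[2] J. Aspnes, T. Eren, D. K. Goldenberg, A. S. Morse, W. Whiteley, Y. R. Yang, B. D. O. Anderson and P. N. Belhumeur. A theory of network localization. *IEEE Transactions on Mobile Computing*, 5(12), 2006.

[3] S. Zhao and D. Zelazo. Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions. *Automatica*, 69, 2016.

[4] Z. Lin, M. Fu and Y. Diao. Distributed self localization for relative position sensing networks in 2D space. *IEEE Transactions on Signal Processing*, 63(14), 2015.

[5] S. J. Mason. Feedback theory: Some properties of signal flow graphs. *Proceedings of the IRE*, 41(9), 1953.

[6] A.-M. Castravet and J. Tevelev. Hypertrees, projections, and moduli of stable rational curves. arXiv:1004.2553, 2010.

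[7] M. Opie. Extremal divisors on moduli spaces of rational curves with marked points. arXiv:1309.7229, 2013.
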